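# Sure screening for linear errors-in-variables models with correlated covariates and correlated measurement errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In gene expression studies, both the true covariates and their measurement errors can be strongly correlated. Existing screening guarantees for linear errors-in-variables models require marginal signals or bounds on the largest eigenvalues of the covariance matrices. We present a polynomial-time procedure, corrected optimistic forward screening, which needs no marginal signal and no upper eigenvalue bound on the design. Suppose that at most $s$ of the $p$ coefficients are non-zero, that these are of constant order, and that the sparse eigenvalues of the design are bounded below. Let $\phi\in[1,s]$ bound the $s$-sparse eigenvalues of the measurement error covariance. Once $n\ge s^{1+o(1)}\phi\log p$, the procedure keeps all the important variables and at most $2s$ variables in total. We show that no method can screen effectively when $n\ll s\phi\log p$, and that no method achieves full selection consistency when $n\ll s\phi^2$. Between these two thresholds, the minimax number of false positives is $s^2\phi/n$ up to a logarithmic factor. Correlated measurement errors can therefore make screening possible with polynomially fewer observations than selection.

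## 1 Introduction

Expression levels measured on the same array share their preparation and hybridization, so their errors can be correlated across many genes. The true levels are correlated too, and a gene that affects an outcome may then have no marginal association with it. We ask how many subjects are needed to produce a short list of genes that contains all the relevant ones.

We work with the linear errors-in-variables (EIV) model
$$
y=X\beta_0+\varepsilon,\qquad W=X+U, \tag{1}
$$
in which only $y\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$ are observed. The rows of $U$ are independent and identically distributed (iid), with mean zero and known covariance $\Sigma_u$. The support $\mathcal S$ of $\beta_0$ has at most $s$ elements. A screening procedure returns a set $\hat{\mathcal Q}$, which should be small and contain $\mathcal S$.

Most results for this model concern estimation or exact selection. When the non-zero coefficients are of constant order, the bounds of Loh and Wainwright (2012) and Belloni et al. (2017) identify $\mathcal S$ for $n\gtrsim s^2\log p$, provided that $\lambda_{\max}(\Sigma_u)$ is bounded. Chen and Caramanis (2013) reached the order $s\log p$ for uncorrelated covariates. Sørensen et al. (2015) and Datta and Zou (2017) proved selection consistency under irrepresentable conditions, which Loh and Wainwright (2017) and Tao et al. (2021) avoided through non-convex penalties. The minimax lower bound of Belloni et al. (2017) is for independent measurement errors.

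Marginal screening for (1) was studied by Kaul et al. (2016) and Nghiem et al. (2021), following Fan and Lv (2008). Our starting point is Theorem 3 of Nghiem et al. (2021), on corrected sure independence screening (SISc). It assumes that every important covariate has a marginal covariance with $y$ bounded away from zero, and that
$$
\lambda_{\max}(\Sigma_u)\lesssim n^{\tau_1},\qquad \lambda_{\max}(X^\top X/n)\lesssim n^{\tau_2},\qquad \tau_1+\tau_2+\log_n s<1 . \tag{2}
$$
Its screening size is of larger order than $sn^{\tau_1+\tau_2}$. Since $X$ has rank at most $n$ and its columns have mean squares bounded below, a trace bound shows that (2) also forces $p=O(n^{1+\tau_2})$. Recently, Li et al. (2026) removed the marginal signal condition by corrected forward regression, in the more general partially linear model. They assume bounded eigenvalues for both covariance matrices, and for $s$ coefficients of equal size their conditions require $s^4\log p=o(n)$.

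In this paper, we propose *corrected optimistic forward screening* (OFSc). In the notation of (2), it succeeds whenever $\tau_1+\log_n s+\log_n\log p$ is bounded by a constant below one. The marginal signal condition and the exponent $\tau_2$ disappear, $p$ may grow exponentially, and the screening size falls to at most $2s$. In exchange, we assume a lower bound on the sparse eigenvalues of the design, and we show that some identifiability condition is unavoidable. We also prove that our exponents are the best possible, both for the sample size and for the number of false positives. In part of the range where OFSc succeeds, no method achieves exact selection or sup-norm consistency. Its guarantee therefore cannot be deduced from results of either kind.

Section 2 describes the procedure and its guarantees, Section 3 gives the lower bounds, and Section 4 discusses what remains open. The proofs are in Appendix A.

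For a vector or matrix $Z$ with $p$ rows, $Z_J$ denotes the rows indexed by $J$, and $Z$ is *supported on* $J$ if its other rows vanish. For positive semi-definite $M$, we write $\|Z\|_M^2=\operatorname{tr}(Z^\top MZ)$. The coordinate vectors are $e_j$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

## 2 Corrected optimistic forward screening

We treat two sampling schemes, each with its own Gram matrix $G$.

- *Fixed design.* The matrix $X$ is deterministic, $G=X^\top X/n$, and the rows of $U$ are Gaussian.
- *Random design.* The matrix $X$ is independent of $U$ and has iid rows with mean zero and covariance $G$. For a constant $c_0$ and all $v$, the rows satisfy $\|v^\top X_i\|_{\psi_2}\le c_0\|v\|_G$ and $\|v^\top U_i\|_{\psi_2}\le c_0\|v\|_{\Sigma_u}$.

After adjustment for a working set $T$, the score of covariate $j$ involves a linear combination of the covariates in $T\cup\{j\}$. With correlated errors, this combination can have a large error variance, and an important variable may receive a small score by chance. OFSc therefore admits a variable when either its score or its error variance is large, in the spirit of upper confidence bound rules (Auer et al., 2002). Few variables can enter for the second reason, because $\operatorname{tr}\{(\Sigma_u)_{TT}\}$ is at most of order $|T|$ however strong the correlation is.

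### 2.1 The procedure

Fix an integer $L\ge1$ and put $R=(L+1)^2+2$. We first form $R$ *copies* $(A^{(r)},g^{(r)})$ of the corrected moments.

For a random design, split the subjects into $R$ groups of size $m=\lfloor n/R\rfloor$. With $(y^{(r)},W^{(r)})$ the data of group $r$, set
$$
A^{(r)}=W^{(r)\top}W^{(r)}/m-\Sigma_u,\qquad g^{(r)}=W^{(r)\top}y^{(r)}/m.
$$
For a fixed design, simulate independent matrices $V_1,\dots,V_R$ distributed as $U$, with average $\bar V$, and set
$$
W^{(r)}=W+\sqrt R\,(V_r-\bar V),\qquad A^{(r)}=W^{(r)\top}W^{(r)}/n-R\Sigma_u,\qquad g^{(r)}=W^{(r)\top}y/n .
$$
The matrices $W^{(r)}-X$ are jointly Gaussian and uncorrelated, hence independent, with row covariance $R\Sigma_u$. This is Gaussian data fission, or thinning (Leiner et al., 2021; Neufeld et al., 2024).

The first copy, written $(A,g)$, is used throughout. Every other copy is used once. For $Z$ with $p$ rows, let $\operatorname{fit}(Z,T)$ be supported on $T$ and equal to $A_{TT}^{-1}Z_T$ there. A *forward step for $Z$* adds to $T$ the index $j\notin T$ whose row of the residual $Z-A\operatorname{fit}(Z,T)$ has the largest Euclidean norm, as in simultaneous orthogonal matching pursuit (Tropp et al., 2006).

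Given a pilot estimate $\theta$ and a weight $\eta>0$, a *sweep of $T$* takes $L+1$ unused copies $(A_k,g_k)$, $0\le k\le L$, and computes
$$
Z_0=[\,g_0-A_0\theta,\ \eta\Sigma_u^{1/2}\,],\qquad D_k=\operatorname{fit}(Z_{k-1},T),\qquad Z_k=Z_{k-1}-A_kD_k\quad(1\le k\le L).
$$
It returns the $p\times(p+1)$ matrices $Z=Z_L$ and $B=[\theta,0]+\sum_kD_k$. The sweep adjusts for $T$ while avoiding the bias caused by inverting a noisy Gram matrix. Fresh observations are also used across iterations by Saad et al. (2020) and Chen et al. (2026), for support recovery without measurement error.

Given thresholds $\lambda_0,\dots,\lambda_{L-1}$ and $h$, OFSc has three stages.

1. Starting from the empty set, take $s$ forward steps for $g$. Call the result $T_0$, and put $\theta=\operatorname{fit}(g,T_0)$.
2. For $t=0,\dots,L-1$, sweep $T_t$ to obtain $Z$. Starting from $T_t$, take forward steps for $Z$ until every row of the residual has norm at most $6\lambda_t$. Call the result $T_{t+1}$.
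3. Sweep $T=T_L$, and let $\hat\beta$ be the first column of $B$. Let $A'$ be the matrix of the last unused copy, and let $\hat v_j$ be column $j$ of $(A'_{TT})^{-1}$, padded with zeros. Return
$$
\hat{\mathcal Q}_{\rm OFSc}=\{j\in T:\ |\hat\beta_j|\ge b_0/2\ \text{ or }\ \|\hat v_j\|_{\Sigma_u}^2>h\},
$$
where $b_0$ is the signal bound in (A2) below.

If a required inverse does not exist, or the working set exceeds $n$ elements, the procedure returns the empty set.

Row $j$ of a residual in stage 2 has the form $c^\top Z_0$, where $c$ is supported on $j$ and the working set. Its squared norm is $\{c^\top(g_0-A_0\theta)\}^2+\eta^2c^\top\Sigma_uc$, a squared score plus a multiple of an error variance. Thus, once the matrices $W^{(r)}$ are available, the cost is linear in $p$ and polynomial in $n$.

### 2.2 Screening and selection consistency

We assume $p\ge n\ge3$, one of the two sampling schemes, and the following conditions.

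- **(A1)** The $\varepsilon_i$ are iid, centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of $(X,U)$.
- **(A2)** $|\mathcal S|\le s$, and $0<b_0\le|\beta_{0j}|\le b_1$ for $j\in\mathcal S$.
- **(A3)** $G_{jj}\le2$ and $(\Sigma_u)_{jj}\le1$ for all $j$.
- **(A4)** $\lambda_{\max}\{(\Sigma_u)_{JJ}\}\le\phi$ whenever $|J|\le s$, where $1\le\phi\le s$.
- **(A5)** $\lambda_{\min}(G_{JJ})\ge\kappa$ whenever $|J|\le C_*^Ls$, where $0<\kappa\le1$ and $C_*$ is the constant in Theorem 1.

Conditions (A1)–(A3) also appear in Nghiem et al. (2021), up to a rescaling of the covariates. Condition (A4) only introduces a parameter, since it always holds with $\phi=s$. Condition (A5) makes the sparse vector $\beta_0$ identifiable. No upper eigenvalue bound is placed on $G$, so equicorrelated and factor designs are included. Gaussian errors, which we need only for a fixed design, are the standard example of the spherical errors assumed for SISc.

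For a failure probability $\alpha\in(0,1)$, the tuning parameters are
$$
\lambda_t=\frac{b_0\sqrt\kappa}{2}\Big(\frac{\sqrt\kappa}{11}\Big)^{L-t}\quad(0\le t\le L),\qquad \eta=\sqrt\kappa\,\lambda_0,\qquad h=\frac{n}{C_h^L\,s\phi\log(n/\alpha)} . \tag{3}
$$

**Theorem 1.** *There are constants $C_h$ and $C_*$, depending only on $(\sigma,c_0,b_0,b_1,\kappa)$, with the following property. Suppose that (A1)–(A5) hold and*
$$
n\ge C_*^L\,s^{1+1/L}\,\phi\log(p/\alpha). \tag{4}
$$
*Then, with probability at least $1-\alpha$, the procedure tuned by (3) satisfies*
$$
\hat{\mathcal Q}_{\rm OFSc}\supseteq\mathcal S\qquad\text{and}\qquad
|\hat{\mathcal Q}_{\rm OFSc}\setminus\mathcal S|\le C_*^L\,\frac{s^2\phi\log(n/\alpha)}{n}\le s^{1-1/L}.
$$

If $s\phi\log p\le n^{1-\delta}$ for a fixed $\delta>0$, any fixed $L>1/\delta$ satisfies (4) with $\alpha=1/n$ for large $n$. In general, $L=\lceil\sqrt{\log s}\,\rceil$ gives $C_*^Ls^{1/L}=\exp\{O(\sqrt{\log s})\}=s^{o(1)}$ as $s\to\infty$. With more observations, the same procedure has no false positives.

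**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $n\ge C_*^L\,s\phi^2\log(n/\alpha)$. Then $\mathbb P(\hat{\mathcal Q}_{\rm OFSc}=\mathcal S)\ge1-\alpha$.*

The selection theorem of Nghiem et al. (2021) allows any error correlation, but it requires marginal signals, partial orthogonality, $s=o(\sqrt n)$ and $\log p=o(\sqrt n)$. For bounded $\phi$, Theorem 2 needs none of these four conditions and covers $s\log p\le n^{1-\delta}$.

## 3 Lower bounds for arbitrary procedures

In this section, procedures may be randomized and may use $\Sigma_u$, $s$, $\phi$ and all the constants. We first explain why an identifiability condition such as (A5) is needed. The labels (C1)–(C11) refer to the arXiv version of Nghiem et al. (2021).

**Proposition 1.** *There are families of fixed design models satisfying (C1)–(C5) and (C8)–(C11), which are the hypotheses of the SISc theorem, such that every procedure with $|\hat{\mathcal Q}|\le n$ has $\mathbb P(\hat{\mathcal Q}\supseteq\mathcal S)=O(n^{-1/10})$ for some model in the family.*

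Hence those hypotheses alone do not guarantee a reduction to fewer than $n$ variables, by SISc or by any other method.

Next, fix $\sigma>0$ and $b_1\ge3b_0$. Let $\mathcal P$ be the class of random design models that satisfy (A2)–(A4), in which $X$ and $U$ are Gaussian, $\varepsilon_i\sim N(0,\sigma^2)$ independently, and the eigenvalues of $G$ lie in $[1/3,2]$. Theorems 1 and 2 apply to $\mathcal P$ with $\kappa=1/3$.

**Theorem 3.** *Let $s\ge5$, $p\ge2s$ and $1\le\phi\le s$.*

*(i) For every procedure and every $1\le d<p-s$,*
$$
\inf_{\mathcal P}\mathbb P\big(\hat{\mathcal Q}\supseteq\mathcal S,\ |\hat{\mathcal Q}|\le d\big)\le\frac{3n/(s\phi)+\log2}{\log\{(p-s)/d\}} .
$$

*(ii) Let $s\phi\le n\le s\phi^2/600$. If $\inf_{\mathcal P}\mathbb P(\hat{\mathcal Q}\supseteq\mathcal S)\ge3/4$, then for some model in $\mathcal P$,*
$$
\mathbb P\Big(|\hat{\mathcal Q}\setminus\mathcal S|\ge\frac{s^2\phi}{4300\,n}\Big)\ge\frac13 .
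$$

In the range of part (ii), no procedure selects $\mathcal S$ exactly with probability $3/4$ throughout $\mathcal P$. By thresholding, no estimator has sup-norm error below $b_0/2$ with that probability either.

To combine the bounds, let $m_n$ be the smallest integer $m$ for which some procedure has $\inf_{\mathcal P}\mathbb P(\hat{\mathcal Q}\supseteq\mathcal S,\ |\hat{\mathcal Q}\setminus\mathcal S|\le m)\ge3/4$.

**Corollary 1.** *Let $s\asymp n^a$, $\phi\asymp n^\tau$, $p\ge n$ and $\log p=n^{\zeta+o(1)}$, where $0<a<1$, $0\le\tau\le a$ and $\zeta\ge0$. As $n\to\infty$, the following hold.*

1. *If $a+\tau+\zeta>1$, then $m_n=p^{1-o(1)}$.*
2. *If $a+\tau+\zeta<1<a+2\tau$, then $s^2\phi/n\lesssim m_n\lesssim(s^2\phi/n)\log n$, and in particular $m_n=o(s)$.*
3. *If $a+\tau+\zeta<1$ and $a+2\tau<1$, then $m_n=0$ for large $n$.*

*OFSc attains the upper bounds in the last two cases.*

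For example, suppose that the error correlation is unrestricted, so that $\phi=s$, and that $p$ is polynomial in $n$. Then screening becomes possible at $n=s^{2+o(1)}$, whereas selection becomes possible only at $n=s^{3+o(1)}$.

## 4 Conclusion

We have determined the sample size exponents for screening and for selection in linear EIV models with correlated measurement errors, together with the number of false positives that must be accepted between them. One procedure attains all three, without marginal signals or upper eigenvalue bounds on the design.

Several questions remain. We do not know whether the factor $\exp\{O(\sqrt{\log s})\}$ between (4) and Theorem 3(i) can be removed. The fixed design result uses Gaussian errors, and OFSc uses off-diagonal entries of $\Sigma_u$, which SISc does not. Finally, the tuning in (3) depends on the model constants and is conservative. We have not studied data-driven tuning or numerical performance.

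## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256.

Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics*, 36:64–94.

Belloni, A., Rosenbaum, M., and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society: Series B*, 79:939–956.

Chen, Y. and Caramanis, C. (2013). Noisy and missing data regression: Distribution-oblivious support recovery. In *International Conference on Machine Learning*.

Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *The Annals of Statistics*, 45:2400–2426.

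Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70:849–911.

Kaul, A., Koul, H. L., Chawla, A., and Lahiri, S. N. (2016). Two stage non-penalized corrected least squares for high dimensional linear models with measurement error or missing covariates. arXiv:1605.03154.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.

Li, J., Jia, W., and Song, W. (2026). Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error. arXiv:2612.46830.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics*, 40:1637–1664.

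Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics*, 45:2455–2482.

Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research*, 25.

Nghiem, L. H., Hui, F. K. C., Müller, S., and Welsh, A. H. (2021). Screening methods for linear errors-in-variables models in high dimensions. arXiv:2104.09812. A later version appeared in *Biometrics*, 79 (2023).

Saad, E. M., Blanchard, G., and Arlot, S. (2020). Online orthogonal matching pursuit. arXiv:2011.11117.

Sørensen, Ø., Frigessi, A., and Thoresen, M. (2015). Measurement error in Lasso: Impact and likelihood bias correction. *Statistica Sinica*, 25:809–829.

Tao, T., Pan, S., and Bi, S. (2021). Calibrated zero-norm regularized LS estimator for high-dimensional error-in-variables regression. *Statistica Sinica*, 31:909–933.

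Tropp, J. A., Gilbert, A. C., and Strauss, M. J. (2006). Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing*, 86:572–588.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

# Appendix

## A Technical proofs

Constants $C$ and $c$ depend only on $(\sigma,c_0,b_0,b_1,\kappa)$, and never on $C_h$ or $C_*$. The letter $K$ denotes a quantity of the form $C^L$, which may change from line to line. We choose $C_h$ after all these constants, and $C_*$ last. Put
$$
\ell=\log(p/\alpha),\qquad \ell'=\log(n/\alpha),\qquad \rho=(s\phi\ell/n)^{1/2},\qquad H=G+\Sigma_u .
$$
By (4),
$$
K\rho^2\le(C/C_*)^L s^{-1/L}. \tag{5}
$$
So each of the finitely many expressions $K\rho$ below can be made smaller than any prescribed constant. Define
$$
\Delta_0=(49b_1^2+16)s,\qquad \Delta_t=\Delta_0(\lambda_L^2/\Delta_0)^{t/L},\qquad N=\lceil2s+2\Delta_0/\lambda_0^2\rceil .
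$$
The sequence $\Delta_t$ decreases to $\Delta_L=\lambda_L^2=\kappa b_0^2/4$, and $\Delta_{t+1}/\Delta_t\ge cs^{-1/L}$. Each of $R$, $\eta^{-2}$ and $N/s$ is at most $K$, so we may assume that (A5) holds for $|J|\le2N$. Splitting a support into blocks of size $s$ and using (A4) gives
$$
\|D\|_H^2\le K\phi\|D\|_G^2\quad\text{if $D$ is supported on at most $2N$ rows.} \tag{6}
$$

For $T\subseteq J$ with $|J|\le2N$, define
$$
[Z]_J=\{\operatorname{tr}(Z_J^\top G_{JJ}^{-1}Z_J)\}^{1/2},\qquad \Pi_TZ=Z-G_{\cdot T}G_{TT}^{-1}Z_T .
$$
Equivalently, $[Z]_J$ is the supremum of $\operatorname{tr}(D^\top Z)$ over $D$ supported on $J$ with $\|D\|_G\le1$. We use the following facts, which follow from this formula and block inversion.

- **(B1)** The seminorm $[Z]_J$ is non-decreasing in $J$, and $[Z]_J\le\kappa^{-1/2}\|Z_J\|_F$. Also $[GD]_J\le\|D\|_G$, with equality if $D$ is supported on $J$.
- **(B2)** The matrix $\Pi_TZ$ vanishes on $T$, and $[Z]_J^2=[Z]_T^2+[\Pi_TZ]_J^2$. For $D$ supported on $T$ we have $\Pi_TGD=0$, and $[\Pi_TZ]_J$ is the minimum of $[Z-GD]_J$ over such $D$.
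- **(B3)** If $M$ is symmetric and positive definite on $T\cup\{j\}$, adding $j$ to $T$ increases $\operatorname{tr}(Z_T^\top M_{TT}^{-1}Z_T)$ by at least $\|Z_j-M_{jT}M_{TT}^{-1}Z_T\|_2^2/M_{jj}$.

We also use Bernstein's inequality and standard Gaussian norm bounds (Wainwright, 2019), and the matrix deviation inequality of Liaw et al. (2017, Theorem 1.4) in the following form.

- **(B4)** Let $M$ have $m$ iid isotropic rows of sub-Gaussian norm at most $C$, and let $\mathcal T$ be bounded and symmetric, with Gaussian width $w(\mathcal T)$. With probability at least $1-2e^{-x}$,
$$
\sup_{v\in\mathcal T}\big|\|Mv\|_2-\sqrt m\|v\|_2\big|\le C'\Big\{w(\mathcal T)+\sqrt x\sup_{v\in\mathcal T}\|v\|_2\Big\},
$$
where $C'$ depends only on $C$.

### A.1 Proof of Theorem 1

Let $z_*=X^\top\varepsilon/n$ for a fixed design and $z_*=0$ for a random design. For each copy, write
$$
E^{(r)}=A^{(r)}-G,\qquad w^{(r)}=g^{(r)}-A^{(r)}\beta_0-z_* .
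$$

**Lemma 1.** *(i) With probability at least $1-\alpha/2$, we have $\|\varepsilon\|_2^2\le Cn$ and*
$$
[z_*]_J\le K\rho,\qquad [E^{(r)}D]_J\le K\rho\|D\|_G
$$
*for all $r$, all $|J|\le2N$ and all $D$ supported on $J$.*

*(ii) For a fixed design, condition on any $\varepsilon$ with $\|\varepsilon\|_2^2\le Cn$. Under either scheme, the copies are then independent. For fixed $u,v\in\mathbb R^p$ and $1\le x\le n/(2R)$, each of the bounds*
$$
|u^\top E^{(r)}v|\le K\|u\|_H\|v\|_H\sqrt{x/n},\qquad |u^\top w^{(r)}|\le K\|u\|_H\sqrt{s\phi x/n}
$$
*holds with probability at least $1-e^{-x}$.*

*Proof.* For a fixed design, put $\tilde U=W^{(r)}-X$ and $F=\tilde U^\top\tilde U/n-R\Sigma_u$. Then
$$
E^{(r)}=(X^\top\tilde U+\tilde U^\top X)/n+F,\qquad w^{(r)}=(\tilde U^\top\varepsilon-X^\top\tilde U\beta_0)/n-F\beta_0 .
$$
In (ii), the terms linear in $\tilde U$ are Gaussian, and those involving $F$ are centered averages of products of Gaussian variables. For a random design, the two quantities in (ii) are centered averages of $(u^\top W_i)(v^\top W_i)$ and $(u^\top W_i)(\varepsilon_i-U_i^\top\beta_0)$. Since $\|\beta_0\|_{\Sigma_u}^2\le b_1^2s\phi$ and $R\le K$, Gaussian tail bounds and Bernstein's inequality prove (ii).

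For (i), the bound on $\|\varepsilon\|_2$ follows from Bernstein's inequality. For a fixed design, $\sqrt n\,[z_*]_J$ is the norm of the projection of $\varepsilon$ on the span of the columns of $X$ in $J$. A net argument and a union bound over $J$ bound it by $C\sqrt{N\ell}$, so $[z_*]_J\le K\rho$.

Since $E^{(r)}$ is symmetric, it remains to bound $|v^\top E^{(r)}v|$ over
$$
\mathcal D=\{v:\ v\text{ has at most $2N$ non-zero entries},\ \|v\|_G\le1\}.
$$
For a random design, take $Y=W^{(r)}$ and $\Omega=H$. For a fixed design, take $Y=R^{-1/2}\tilde U$ and $\Omega=\Sigma_u$. Let $m\ge n/K$ be the number of rows of $Y$. On $\mathcal D$ we have $\|v\|_1\le\sqrt{2N/\kappa}$, and $\Omega_{jj}\le3$. Hence $\Omega^{1/2}\mathcal D$ has Gaussian width at most $K\sqrt{s\ell}$. By (6), its radius is at most $K\sqrt\phi\le K\sqrt s$. Apply (B4) with $x=C\ell$, after whitening $Y$ on the range of $\Omega$. This gives
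$$
\sup_{v\in\mathcal D}\big|\|Yv\|_2^2/m-\|v\|_\Omega^2\big|\le K\big(\sqrt\phi\,\sqrt{s\ell/n}+s\ell/n\big)\le K\rho .
$$

Only the cross term for a fixed design is left. Fix $J$, and project the columns of $\tilde U$ in $J$ on the span of the columns of $X$ in $J$. In an orthonormal basis of this span, the result is distributed as $\sqrt R\,M\{(\Sigma_u)_{JJ}\}^{1/2}$, with $M$ a standard Gaussian $|J|\times|J|$ matrix. The operator norm of $M$ exceeds $2\sqrt{|J|}+\sqrt{2x}$ with probability at most $e^{-x}$. A union bound with $x=CN\ell$ yields
$$
|v^\top X^\top\tilde Uv|/n\le K\|v\|_G\|v\|_{\Sigma_u}\sqrt{N\ell/n}\le K\rho\qquad(v\in\mathcal D).
$$
A final union bound over the $R\le p$ copies proves (i). ∎

Below, part (ii) is applied only to vectors determined before the relevant copy is used, so it holds conditionally on the earlier copies. We apply it at most $Cp^3$ times with $x=C\ell$, and at most $Cn^2$ times with $x=C\ell'$. All these bounds and part (i) therefore hold together with probability at least $1-\alpha$. The rest of the proof takes place on this event. In particular, for $|J|\le2N$ and $D$ supported on $J$,
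$$
\tfrac12G_{JJ}\preceq A^{(r)}_{JJ}\preceq\tfrac32G_{JJ},\qquad A^{(r)}_{jj}\le3,\qquad \|D\|_G\le2[A^{(r)}D]_J . \tag{7}
$$

Let $\Gamma=[\,G\beta_0,\ \eta\Sigma_u^{1/2}\,]$. We will prove by induction that
$$
|T_t|\le s+\sum_{i<t}\frac{\Delta_i}{\lambda_i^2},\qquad
[\Pi_{T_t}\Gamma]_J^2\le\Delta_t+\lambda_t^2|J\setminus T_t|\quad\text{for all }J\supseteq T_t,\ |J|\le N. \tag{8}
$$
The second inequality controls both the remaining signal and the error variances of the adjusted covariates. Since $\sum_i\Delta_i/\lambda_i^2\le2\Delta_0/\lambda_0^2$, the first implies $|T_t|+\Delta_t/\lambda_t^2+s\le N$.

**Lemma 2.** *We have $\|\theta-\beta_0\|_G^2\le(48b_1^2+16)s$, and (8) holds for $t=0$.*

*Proof.* We adapt the usual argument for greedy approximation (Barron et al., 2008). Let $f(\beta)=\beta^\top A\beta-2g^\top\beta$. Let $\theta_k$ be the fit after $k$ steps, and put $r_k=g-A\theta_k$ and $f_k=f(\theta_k)-f(\beta_0)$. Since $r_k^\top\theta_k=0$, (7) and (B3) give
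$$
f_k\le2r_k^\top\beta_0\le2b_1s\|r_k\|_\infty,\qquad f_{k+1}\le f_k-\|r_k\|_\infty^2/3 .
$$
If $f_s>0$, these imply $1/f_{k+1}\ge1/f_k+1/(12b_1^2s^2)$ for every $k<s$. So in all cases $f_s\le12b_1^2s$.

Put $z=g-A\beta_0$, $J=T_0\cup\mathcal S$ and $\delta=\theta-\beta_0$. Lemma 1 with $u=e_j$, together with (B1), gives $[z]_J\le K\rho\sqrt s\le\sqrt s$. Therefore
$$
\tfrac12\|\delta\|_G^2\le\delta^\top A\delta=f_s+2z^\top\delta\le12b_1^2s+4s+\tfrac14\|\delta\|_G^2 ,
$$
which is the first claim. For any $J\supseteq T_0$ with $|J|\le N$, (B1) and (B2) now give
$$
[\Pi_{T_0}\Gamma]_J^2\le\|\delta\|_G^2+\frac{\eta^2}{\kappa}\operatorname{tr}\{(\Sigma_u)_{JJ}\}\le\|\delta\|_G^2+\lambda_0^2|J|\le\Delta_0+\lambda_0^2|J\setminus T_0| . \qquad∎
$$

**Lemma 3.** *The output of a sweep of $T\supseteq T_0$, with $|T|\le N$, satisfies*
$$
Z=\Gamma-GB+[z_*,0]+\Xi,\qquad [Z]_T^2\le\Delta_L/16 ,
$$
*where $B$ is supported on $T$ and $\Xi$ has the following properties. For any family of at most $p$ vectors $q$ determined before the sweep,*
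$$
\|q^\top\Xi\|_2\le K\rho\|q\|_H . \tag{9}
$$
*For any such family of at most $N$ vectors, the first column $\xi$ of $\Xi$ satisfies*
$$
|q^\top\xi|\le K\|q\|_H\sqrt{s\phi\ell'/n}. \tag{10}
$$

*Proof.* Write $E_k$ and $w_k$ for the errors of the copies used in the sweep, and put $\xi_0=w_0+E_0(\beta_0-\theta)$. Then $g_0-A_0\theta=G(\beta_0-\theta)+z_*+\xi_0$. So the stated identity holds with
$$
\Xi=[\xi_0,0]-\sum_{k=1}^LE_kD_k .
$$
Lemma 2 and (6) give $\|\beta_0-\theta\|_H\le K\sqrt{s\phi}$, and hence $\|\xi_0\|_\infty\le K\rho$ by Lemma 1(ii). By (B1),
$$
[Z_0]_T\le\|\beta_0-\theta\|_G+[z_*]_T+\sqrt{N/\kappa}\,(\|\xi_0\|_\infty+\eta)\le K\sqrt s .
$$
By (7), $\|D_k\|_G\le2[Z_{k-1}]_T$. On the rows in $T$, the matrix $Z_k$ equals $(A-A_k)D_k$. So Lemma 1(i) gives $[Z_k]_T\le K\rho[Z_{k-1}]_T$, and (5) yields
$$
[Z_L]_T^2\le s(K\rho^2)^L\le(C/C_*)^{L^2}\le\Delta_L/16 .
$$
The same recursion and (6) give $\|D_k\|_H\le K\sqrt{s\phi}$ for all $k$.

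Both $q$ and $D_k$ are determined before $E_k$ is used. Apply Lemma 1(ii) to each column of $D_k$ and add the squares. This gives
$$
\|q^\top E_kD_k\|_2\le K\|q\|_H\|D_k\|_H\sqrt{\ell/n}\le K\rho\|q\|_H .
$$
The final bound also holds for $|q^\top\xi_0|$, and summing proves (9). For (10) only one column is involved, so we may take $x=C\ell'$ in these last applications. ∎

**Lemma 4.** *If (8) holds for some $t<L$, then it holds for $t+1$.*

*Proof.* Write $T,\Delta,\lambda$ for $T_t,\Delta_t,\lambda_t$. Let $Z,B,\Xi$ come from the sweep of $T$, and put $\Upsilon=[z_*,0]+\Xi$.

**Step 1.** We show that
$$
[\Pi_T\Upsilon]_J^2\le K\rho^2\big(\Delta+\lambda^2|J\setminus T|\big)\qquad\text{for all }J\supseteq T,\ |J|\le N. \tag{11}
$$
For the analysis only, enlarge $T$ to a set $\bar T$ by repeatedly adding an index whose row of $\Pi_{\bar T}\Gamma$ has norm greater than $2\lambda$, until there is none. After $k$ additions, with $k\le\Delta/\lambda^2+1$, the set has at most $N$ elements. So (B2), (B3) and (8) give $2\lambda^2k\le\Delta+\lambda^2k$. The process therefore stops with
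$$
k\le\Delta/\lambda^2,\qquad[\Pi_T\Gamma]_{\bar T}^2\le2\Delta .
$$

Let $q_1,\dots,q_k$ be a $G$-orthonormal basis of the vectors supported on $\bar T$ that are $G$-orthogonal to all vectors supported on $T$. For $j\notin\bar T$, let $a_j$ be the vector such that $a_j^\top Y$ is row $j$ of $\Pi_{\bar T}Y$ for every $Y$. Then
$$
[\Pi_TY]_{\bar T}^2=\sum_i\|q_i^\top Y\|_2^2,\qquad \|a_j\|_G^2\le G_{jj}\le2 .
$$
Every vector $q$ satisfies $\eta\|q\|_{\Sigma_u}\le\|q^\top\Gamma\|_2$, and $\eta\le\lambda$. Consequently
$$
\sum_i\|q_i\|_H^2\le k+\frac{2\Delta}{\eta^2}\le K\Delta,\qquad \|a_j\|_H^2\le2+\frac{4\lambda^2}{\eta^2}\le K\lambda^2 .
$$
There are at most $p$ of these vectors, and they depend on the data only through $T$. So (9) applies to them. By (B1) and (B2),
$$
\begin{aligned}
[\Pi_T\Xi]_J^2&\le[\Pi_T\Xi]_{\bar T}^2+[\Pi_{\bar T}\Xi]_{J\cup\bar T}^2\\
&\le\sum_i\|q_i^\top\Xi\|_2^2+\frac1\kappa\sum_{j\in J\setminus\bar T}\|a_j^\top\Xi\|_2^2
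\le K\rho^2\big(\Delta+\lambda^2|J\setminus T|\big).
\end{aligned}
$$
Finally, $[z_*]_J^2\le K\rho^2\Delta$, because $\Delta\ge\Delta_L\ge c$. This proves (11).

**Step 2.** We bound the number of forward steps. By Lemma 3, $\Pi_TZ=\Pi_T\Gamma+\Pi_T\Upsilon$. So (8) and (11) give $[\Pi_TZ]_J^2\le2(\Delta+\lambda^2|J\setminus T|)$. Together with $[Z]_T^2\le\Delta$ and (7), this yields
$$
\operatorname{tr}(Z_J^\top A_{JJ}^{-1}Z_J)\le2[Z]_J^2\le6\Delta+4\lambda^2|J\setminus T| .
$$
By (B3), each forward step increases the left side by at least $36\lambda^2/3=12\lambda^2$. As in Step 1, the procedure must stop after at most $\Delta/\lambda^2$ steps. This proves the first part of (8) for $T'=T_{t+1}$.

Put $D=\operatorname{fit}(Z,T')$ and $\Lambda=Z-AD$. The last display with $J=T'$, and (7), give $\|D\|_G^2\le20\Delta$. The rows of $\Lambda$ vanish on $T'$ and have norm at most $6\lambda$ elsewhere.

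**Step 3.** By Lemma 3,
$$
\Gamma-G(B+D)=\Lambda+(A-G)D-\Upsilon ,
$$
and $B+D$ is supported on $T'$. Let $J\supseteq T'$ with $|J|\le N$. Applying $\Pi_{T'}$ and using (B2), we obtain
$$
[\Pi_{T'}\Gamma]_J\le[\Lambda]_J+[(A-G)D]_J+[\Pi_T\Upsilon]_J .
$$
Bound the three terms by (B1), Lemma 1(i) and (11), respectively. Since $\lambda^2|J\setminus T|\le\Delta+\lambda^2|J\setminus T'|$,
$$
[\Pi_{T'}\Gamma]_J^2\le K\rho^2\Delta+\Big(\frac{108}\kappa+K\rho^2\Big)\lambda^2|J\setminus T'|
\le\Delta_{t+1}+\lambda_{t+1}^2|J\setminus T'| .
$$
The last inequality uses (5), $\Delta_{t+1}/\Delta_t\ge cs^{-1/L}$ and $\lambda_{t+1}^2=121\lambda^2/\kappa$. ∎

We now finish the proof of Theorem 1. Let $T=T_L$, and apply (8) with $J=T\cup\mathcal S$, which has at most $N$ elements. By (A5), (B1) and (B2),
$$
\kappa b_0^2|\mathcal S\setminus T|\le\min_{v\text{ supported on }T}\|\beta_0-v\|_G^2=[\Pi_TG\beta_0]_J^2\le\frac{\kappa b_0^2}4\big(1+|\mathcal S\setminus T|\big).
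$$
Thus $|\mathcal S\setminus T|\le1/3$, and so $\mathcal S\subseteq T$.

It remains to analyze stage 3. For $j\in T$, let $v_j$ be column $j$ of $G_{TT}^{-1}$, padded with zeros. Then $\|v_j\|_G^2\le1/\kappa$, and (7) gives $\|\hat v_j\|_G^2\le4/\kappa$. On the rows in $T$ we have $A'(\hat v_j-v_j)=-(A'-G)v_j$. By (6), (7), (B1) and Lemma 1(ii),
$$
\|\hat v_j-v_j\|_H\le K\sqrt{\phi N}\,\max_{i\in T}|e_i^\top(A'-G)v_j|\le K\rho\|v_j\|_H\le\tfrac12\|v_j\|_H .
$$
Call $j$ *reliable* if $\|\hat v_j\|_{\Sigma_u}^2\le h$. By (4), $h\ge1$ when $C_*\ge C_h$. So a reliable $j$ has $\|v_j\|_H^2\le4(4/\kappa+h)\le20h/\kappa$.

In the last sweep, the first column of $Z$ is $z=G(\beta_0-\hat\beta)+z_*+\xi$, and $\beta_0-\hat\beta$ is supported on $T$. Multiply by $v_j^\top$ and use Lemmas 1 and 3. For reliable $j$,
$$
|\hat\beta_j-\beta_{0j}|\le\frac{[z]_T+[z_*]_T}{\sqrt\kappa}+|v_j^\top\xi|
\le\frac{b_0}4+K\sqrt{\frac{hs\phi\ell'}n}=\frac{b_0}4+KC_h^{-L/2}<\frac{b_0}2 ,
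$$
once $C_h$ is large enough. A reliable index is therefore kept exactly when it lies in $\mathcal S$. Every unreliable index is kept, so $\hat{\mathcal Q}_{\rm OFSc}\supseteq\mathcal S$.

All false positives are unreliable, and
$$
\sum_{j\in T}\|\hat v_j\|_{\Sigma_u}^2=\operatorname{tr}\{(\Sigma_u)_{TT}(A'_{TT})^{-2}\}\le4N/\kappa^2 .
$$
Their number is thus at most $4N/(\kappa^2h)\le KC_h^Ls^2\phi\ell'/n\le C_*^Ls^2\phi\ell'/n$. By (4) and $\ell'\le\ell$, this is at most $s^{1-1/L}$. ∎

### A.2 Proof of Theorem 2

On the same event, (6) gives $\|\hat v_j\|_{\Sigma_u}^2\le K\phi$ for all $j\in T$. The additional assumption gives $h\ge(C_*/C_h)^L\phi\ge K\phi$. Hence every index in $T$ is reliable, and $\hat{\mathcal Q}_{\rm OFSc}=\mathcal S$. ∎

### A.3 Proof of Proposition 1

Let $f_0,\dots,f_{n-1}$ be an orthonormal basis of $\mathbb R^n$. Put $k=\lfloor n^{1/2}\rfloor$, $\delta=n^{-1/10}$ and $m=\lfloor n^{1/10}\rfloor$. The first $k$ columns of $X/\sqrt n$ are $f_i+\delta f_0$, for $1\le i\le k$. The other columns are $f_i+f_0/(\delta k)$, for $k<i<n$, each repeated $2m$ times. Group these into $m(n-k-1)$ disjoint pairs of identical columns. Take Gaussian $\varepsilon$ and $U$, with $\Sigma_u=I$.

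For each pair $\{j,j'\}$, consider $\beta_0=e_1+\dots+e_k+e_j-e_{j'}$. The column mean squares tend to one. The non-zero coefficients are $\pm1$, and each entry of $G\beta_0$ is $1$ or $1+k\delta^2$. Also $p\asymp n^{11/10}$ and
$$
\lambda_{\max}(G)\le2\{2m+k\delta^2+p/(\delta k)^2\}=O(n^{3/10}).
$$
So the stated conditions hold with $\tau_1=1/10$, $\tau_2=3/10$, $s=k+2$ and $\log(p)/n\to0$.

The law of the data is the same for every pair, and a set of size $n$ contains at most $n/2$ pairs. The average of $\mathbb P(\hat{\mathcal Q}\supseteq\mathcal S)$ over the pairs is therefore at most $n/\{2m(n-k-1)\}=O(n^{-1/10})$. ∎

### A.4 Proof of Theorem 3

In this proof, $(y,W)$ denotes a single observation.

**Part (i).** Put $k=s-1$, $v=k^{-1/2}(e_1+\dots+e_k)$ and $\Sigma_u=(I+\phi vv^\top)/3$. For $j>k$, define the law $P_j$ by
$$
G=I-k^{-1/2}(ve_j^\top+e_jv^\top),\qquad \beta_0=b_0(\sqrt k\,v+e_j).
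$$
These models lie in $\mathcal P$. Under $P_j$, the variable $W_j$ is uncorrelated with $y$, and the law of $(y,W_1,\dots,W_k)$ does not depend on $j$. Let $P_*$ have this same marginal law, with all the other coordinates independent $N(0,4/3)$.

The divergence $\operatorname{KL}(P_j\|P_*)$ is the mutual information between $W_j$ and $(y,v^\top W)$ under $P_j$. It equals $-\frac12\log(1-\varrho^2)$, where
$$
\varrho^2=\frac{\operatorname{Cov}(W_j,v^\top W)^2}{\operatorname{Var}(W_j)\operatorname{Var}(v^\top W\mid y)}
\le\frac{1/k}{(4/3)(1+\phi)/3}\le\min\Big\{\frac12,\frac3{s\phi}\Big\}.
$$
Here we used $\operatorname{Var}(v^\top W\mid y)\ge v^\top\Sigma_uv$. So the divergence for $n$ observations is at most $3n/(s\phi)$.

Draw $j$ uniformly from $\{k+1,\dots,p\}$, and consider the event $\{j\in\hat{\mathcal Q},\ |\hat{\mathcal Q}|\le d\}$. Let $\pi$ be its probability when the data come from $P_j$. When the data come from $P_*$, its probability is at most $d/(p-s)$. The data processing inequality gives
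$$
\pi\log\{(p-s)/d\}-\log2\le3n/(s\phi),
$$
which proves (i).

**Part (ii).** Put $m=\lceil176n/(s\phi)\rceil$, $r=\lfloor s/(3m)\rfloor$ and $k=2rm$. The assumptions give $m\le177n/(s\phi)\le\phi/3\le s/3$. Hence
$$
r\ge\frac s{6m}\ge\frac{s^2\phi}{1062\,n},\qquad k\ge s/3,\qquad k+r\le s .
$$
Let $v_0=k^{-1/2}(e_1+\dots+e_k)$. Divide $\{1,\dots,k\}$ into $r$ groups of size $2m$. Let $v_i$ be supported on group $i$, with $m$ entries equal to $(2m)^{-1/2}$ and $m$ equal to $-(2m)^{-1/2}$. Put $u_i=e_{k+i}$. All these vectors are orthonormal. With $\delta=3/(8\sqrt k)$ and $\omega\in\{-1,1\}^r$, define
$$
\begin{aligned}
\Sigma_u&=\tfrac15\Big(I+\phi\,v_0v_0^\top+2m\sum_{i=1}^rv_iv_i^\top\Big),\\
G_\omega&=I+\sum_{i=1}^r\Big\{\delta\omega_i(v_0v_i^\top+v_iv_0^\top)+\tfrac12(v_iu_i^\top+u_iv_i^\top)\Big\},\\
\beta_\omega&=b_0\Big\{2\sqrt k\,v_0-\sum_{i=1}^r\omega_iv_i+\sum_{i=1}^r\frac{1+\omega_i}2u_i\Big\}.
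\end{aligned}
$$
The diagonal entries of $\Sigma_u$ are at most $(2+\phi/k)/5\le1$, and $\lambda_{\max}(\Sigma_u)\le\phi$. The operator norm of $G_\omega-I$ is $(r\delta^2+1/4)^{1/2}<0.6$. The first $k$ coefficients lie in $[b_0,3b_0]$, and coefficient $k+i$ is $b_0$ if $\omega_i=1$ and zero otherwise. So all these models lie in $\mathcal P$.

Direct multiplication gives
$$
G_\omega\beta_\omega=b_0\Big\{(2\sqrt k-r\delta)v_0+\tfrac14\sum_iv_i+\tfrac12\sum_iu_i\Big\},\qquad
\beta_\omega^\top G_\omega\beta_\omega=b_0^2(4k-r/2).
$$
Neither depends on $\omega$. Hence the law of $y$ and the conditional mean of $W$ given $y$ are the same in all the models. The conditional covariance of $W$ given $y$ is
$$
\Omega_\omega=\Sigma_u+G_\omega-\frac{G_\omega\beta_\omega\beta_\omega^\top G_\omega}{\operatorname{Var}(y)}\succeq\Sigma_u .
$$
If $\omega$ and $\omega'$ differ only in coordinate $i$, then $M=\Omega_{\omega'}-\Omega_\omega=\pm2\delta(v_0v_i^\top+v_iv_0^\top)$. The sum of the two Kullback–Leibler divergences for one observation is
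$$
\tfrac12\operatorname{tr}(\Omega_\omega^{-1}M\Omega_{\omega'}^{-1}M)\le\tfrac12\operatorname{tr}(\Sigma_u^{-1}M\Sigma_u^{-1}M)
=\frac{100\,\delta^2}{(1+\phi)(1+2m)}\le\frac{22}{s\phi m}\le\frac1{8n}.
$$
By Pinsker's inequality, the laws of the two samples are within $1/4$ in total variation.

Take $\omega=(-1,\dots,-1)$, so that $k+1,\dots,k+r$ are all unimportant. When $\omega_i$ is changed to $1$, the index $k+i$ is kept with probability at least $3/4$. Under $\omega$ it is therefore kept with probability at least $1/2$. The number of these indices that are kept is at most $r$ and has mean at least $r/2$. So it is at least $r/4\ge s^2\phi/(4300n)$ with probability at least $1/3$. ∎

### A.5 Proof of Corollary 1

In the first case, $n/(s\phi)=o(\log p)$. Theorem 3(i) with $d=s+m_n$ gives $s+m_n=p^{1-o(1)}$, and $s\lesssim p^a$ is negligible.

In the other two cases, (4) holds for large $n$ with $\alpha=1/n$ and a sufficiently large fixed $L$. In the second case, $s\phi\ll n\ll s\phi^2$, so Theorem 1 and Theorem 3(ii) give the two bounds. In the third case, $s\phi^2\log n=o(n)$, so Theorem 2 applies. ∎
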